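# A note on the last-iterate gradient norm of cubic regularization and Cauchy steps for convex smooth unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Complexity bounds for Nonlinear Stepsize Control (NSC) methods count the iterations before the first small gradient. We ask how much the gradient can grow afterwards. For a convex function with $L_H$-Lipschitz Hessian, we consider adaptive cubic regularization with exact Hessians, exact steps and weights $\sigma_k\ge L_H/2$. This includes the cubic Newton method of Nesterov and Polyak. We prove that no gradient norm exceeds an earlier one by more than an absolute constant factor. If the initial level set is bounded, the gradient norm of the last iterate is therefore $\mathcal O(k^{-2})$. This is sharp for the method, and improves the rate $\mathcal O(k^{-4/3})$ given by the known estimates. The factor can be taken equal to one when $\sigma_k\ge 2L_H$, but not when $\sigma_k=L_H/2$. For convex functions with Lipschitz gradient, we also find the sharp last-iterate exponent of NSC methods that take Cauchy steps on convex models with a bounded stepsize parameter.

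**KEYWORDS**
nonlinear stepsize control, cubic regularization, last iterate, worst-case complexity, convex optimization

**AMS CLASSIFICATION**
90C25, 90C30, 65K05, 49M15

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

with $f$ convex and smooth. The Nonlinear Stepsize Control (NSC) framework of Toint [12] treats trust-region methods and adaptive regularization with cubics (ARC) together. Its worst-case complexity (WCC) is usually measured by the first iteration at which $\|\nabla f(x_k)\|\le\epsilon$.

For problem (1) with Lipschitz gradient, a WCC bound of $\mathcal O(\epsilon^{-2})$ was obtained by Cartis et al. [2] for ARC and by Grapiglia et al. [7] for NSC. Garmanjani [4] improved it to $\mathcal O(\epsilon^{-1})$, the order known for the gradient method [9].

The gradient method has a further property. If the gradient is $L_g$-Lipschitz and the stepsize is at most $2/L_g$, the gradient norms are nonincreasing (see Barzilai et al. [1]). A small gradient therefore stays small. The argument of [4] produces one good iterate and gives no information about its successors. Best and last iterates can behave very differently, as Vernimmen and Glineur [13] have shown for nonadaptive first-order methods. This leads to our question:

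*Once an NSC method has produced a small gradient, how large can the gradient become again?*

Let the Hessian be $L_H$-Lipschitz and the initial level set bounded. Nesterov and Polyak [10] proved that the cubic Newton method with parameter $M\ge L_H$ has function gap $\mathcal O(k^{-2})$. The smallest gradient norm among the first $k$ iterates is also $\mathcal O(k^{-2})$ (see Grapiglia and Nesterov [6]). For the last iterate, the function gap and the one-step decrease give only $\mathcal O(k^{-4/3})$. For related regularized Newton methods, Mishchenko [8] and Doikov and Nesterov [3] showed that one step increases the gradient norm by at most a constant factor. Over many steps, this permits exponential growth. We have not found a bound in the literature that is uniform in the number of steps.

Our main result, Theorem 3.4, is such a bound. For ARC with exact Hessians, exact steps and weights $\sigma_k\ge L_H/2$, there is an absolute constant $C$ such that

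$$\|\nabla f(x_k)\|\le C\,\|\nabla f(x_j)\|\qquad\text{for all } j\le k. \tag{2}$$

Since $M=2\sigma_k$, this covers the whole range $M\ge L_H$. It gives the sharp last-iterate rate $\mathcal O(k^{-2})$ when the initial level set is bounded. We also prove that (2) holds with $C=1$ when $M\ge4L_H$, and that it can fail with $C=1$ when $M=L_H$.

We then return to the setting of [4], where only the gradient is Lipschitz. Suppose the steps are Cauchy steps of length $\mathcal O(\|\nabla f(x_k)\|^\beta)$. We show that the bound of [4] yields the last-iterate rate $\mathcal O(k^{-(1+\beta)/2})$, and that this exponent is sharp for trust-region models. Thus the power $\beta$, which does not affect the exponent in [4], determines the exponent for the last iterate.

Section 2 describes the framework and collects known estimates. Section 3 treats ARC, Section 4 treats Cauchy steps, and Section 5 concludes.

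**Notation.** Norms are Euclidean, or the induced operator norms. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $t_+=\max\{t,0\}$ for a real number $t$. A constant is *absolute* if it does not depend on the function, the dimension, the starting point or the parameters of the method.

## 2. The framework and some preliminary results

We use the two standard instances of NSC [4, 12], with the gradient norm as criticality measure.

**Algorithm 2.1.**

**Step 0** Choose $x_0$, $\delta_0>0$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Set $k=0$.

**Step 1** Choose a symmetric matrix $H_k$. Compute $s_k$ by minimizing, exactly or approximately, a model of one of the following types.

- Trust region, with powers $\alpha\in(0,1]$ and $\beta\in[0,1]$:
$$m_k(s)=f_k+g_k^\top s+\tfrac12s^\top H_ks,\qquad \|s\|\le\delta_k^\alpha\|g_k\|^\beta .$$
- ARC, for which $\alpha=\beta=1/2$:
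$$m_k(s)=f_k+g_k^\top s+\tfrac12s^\top H_ks+\tfrac{\sigma_k}3\|s\|^3,\qquad \sigma_k=1/\delta_k .$$

**Step 2** Let $\rho_k=(f_k-f(x_k+s_k))/(f_k-m_k(s_k))$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Choose $\delta_{k+1}/\delta_k$ in $[\gamma_1,\gamma_2)$ if $\rho_k<\eta_1$, in $[\gamma_2,\gamma_3]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_4]$ if $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

We suppose that $g_k\neq0$, since otherwise the method stops at a minimizer. For ARC we use the following assumptions.

**Assumption 2.1.** *The function $f$ is convex and twice differentiable, and $\nabla^2f$ is Lipschitz continuous with constant $L_H>0$.*

**Assumption 2.2.** *The ARC model is used. For all $k$, $H_k=\nabla^2f(x_k)$, the step $s_k$ minimizes $m_k$, and $\sigma_k\ge L_H/2$.*

**Assumption 2.3.** *The function $f$ has a minimizer $x_*$, with value $f_*$, and $\|x-x_*\|\le R$ whenever $f(x)\le f_0$.*

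Assumption 2.1 gives the Taylor estimates

$$\big|f(x+y)-f(x)-\nabla f(x)^\top y-\tfrac12y^\top\nabla^2f(x)y\big|\le\tfrac{L_H}6\|y\|^3, \tag{3}$$

$$\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|\le\tfrac{L_H}2\|y\|^2. \tag{4}$$

The next two lemmas are known up to constants [6, 10]. We include their short proofs.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. Then every step is accepted, $\sigma_k$ is nonincreasing, and*

$$g_k+H_ks_k+\sigma_k\|s_k\|s_k=0, \tag{5}$$

$$f_k-f_{k+1}\ge\tfrac23\sigma_k\|s_k\|^3,\qquad \|g_{k+1}\|\le2\sigma_k\|s_k\|^2. \tag{6}$$

*Proof.* By (3), $f(x_k+s)\le m_k(s)$ for all $s$. Hence $\rho_k\ge1$ and $\delta_{k+1}\ge\delta_k$. Equation (5) is the optimality condition for $s_k$. Substituting it in (3) and (4), and using $H_k\succeq0$, gives (6). □

**Lemma 2.2.** *Let Assumptions 2.1–2.3 hold. Then $\min_{j\le k}\|g_j\|\le72\sigma_0R^2/k^2$ for $k\ge2$.*

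*Proof.* Let $D_k=f_k-f_*$. For $\tau\in[0,1]$, (3) and convexity give

$$D_{k+1}\le m_k(\tau(x_*-x_k))-f_*\le(1-\tau)D_k+\tfrac23\sigma_0\tau^3R^3 .$$

Take $\tau=3/(k+3)$, multiply by $(k+1)(k+2)(k+3)$ and sum. This yields $D_i\le18\sigma_0R^3/(i+1)^2$ for $i\ge1$. By (6), $\|g_{j+1}\|^{3/2}\le3\sqrt{2\sigma_0}\,(f_j-f_{j+1})$. Summing over $\lfloor k/2\rfloor\le j<k$ proves the claim. □

## 3. The last iterate of ARC for convex functions

Fix a reference point $z$. For $x\ne z$, define

$$E(x)=f(x)-f(z),\qquad r(x)=\|z-x\|,\qquad v(x)=\frac{z-x}{r(x)},\qquad A(x)=E(x)-r(x),$$

and define $w(x)$ by

$$-\nabla f(x)^\top v(x)=\frac{E(x)}{r(x)}+w(x). \tag{7}$$

Convexity gives $w(x)\ge0$. Consequently,

$$A(x)\ge0\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1. \tag{8}$$

We will take $z$ to be the last iterate, rescale so that $A$ is large at the preceding iterate, and propagate the inequality $A\ge0$ backwards. A single step can increase $A$, but the increase can be charged to $w$, up to a summable error. The reason is that $w$ controls the Hessian in the direction of $z$.

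**Lemma 3.1.** *Let Assumption 2.1 hold. Let $H=\nabla^2f(x)$, and let $r,v,w$ be evaluated at $x\neq z$. Then, for every $y\in\mathbb R^n$,*

$$y^\top Hv\le w+\frac{y^\top Hy}{r}+\frac{L_H}2\|y\|^2\Big\|v-\frac yr\Big\|. \tag{9}$$

*Proof.* Put $g=\nabla f(x)$. By convexity and (4),

$$\begin{aligned} f(z)&\ge f(x+y)+\nabla f(x+y)^\top(rv-y)\\ &\ge f(x)+g^\top y+(g+Hy)^\top(rv-y)-\tfrac{L_H}2\|y\|^2\|rv-y\|. \end{aligned}$$

Since $f(z)-f(x)-rg^\top v=rw$, division by $r$ gives (9). □

We also need an elementary inequality.

**Lemma 3.2.** *Let $\|v\|=1$, $\|s\|\le4$, $u=s-v$ and $\zeta=\min\{\|u\|,1\}$. Then*

$$J:=(\|s\|s-v)^\top u-\tfrac13\|u\|^3-\big(\zeta-\tfrac12\zeta^2\big)^2\ \ge\ \frac{\|u\|^3}{2000}.$$

*Proof.* Write $U=\|u\|$ and $\xi=\|s\|-1\ge-1$, so that $U\le2+\xi\le5$. Expansion gives

$$(\|s\|s-v)^\top u=\tfrac12(2+\xi)(U^2+\xi^2).$$

The right-hand side is at least $U^2+\frac12\xi U^2+\frac12\xi^2\ge U^2-\frac18U^4$. If $U\le1$, it follows that

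$$J\ge\tfrac23U^3-\tfrac38U^4\ge\tfrac7{24}U^3 .$$

If $U\ge1$, we use $U^3\le(2+\xi)U^2$ to get

$$J\ge\frac{(2+\xi)(1+3\xi^2)}6-\frac14\ge\frac{2+\xi+3\xi^2}6-\frac14\ge\frac5{72}\ge\frac{U^3}{1800}.\qquad\square$$

The following one-step estimate is the core of the analysis. Let $\bar w=\min\{w,36\}$.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, and put $\ell_k=\sigma_k^{-1/2}$. There is an absolute constant $C_1$ with the following property. If $A(x_{k+1})\ge0$ and $E(x_{k+1})\ge256\ell_k$, then*

$$A(x_k)+\ell_k\bar w(x_k)\ \ge\ A(x_{k+1})+\ell_k\bar w(x_{k+1})-C_1\ell_k\Big(\frac{\ell_k}{E(x_{k+1})}\Big)^{3/2}. \tag{10}$$

*Proof.* Replace $f$ by $f(\ell_k\,\cdot)/\ell_k$ and divide all points by $\ell_k$. This preserves gradients and $w$, and divides $E$, $r$ and $A$ by $\ell_k$. It multiplies $\sigma_k$ and $L_H$ by $\ell_k^2$. We may therefore assume $\sigma_k=\ell_k=1$ and $L_H=2$.

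We omit the index $k$ and use a prime for quantities at $x'=x_{k+1}$. By (6) and (7),

$$A-A'\ge\tfrac23\|s\|^3-\|s\|,\qquad w'\le\|g'\|\le2\|s\|^2 .$$

If $\|s\|\ge4$, these inequalities give $A\ge A'+w'$. If $\|s\|<4$ and $w\ge36$, they give $A+\bar w\ge A'+32\ge A'+w'$. In both cases (10) holds.

Assume from now on that $\|s\|<4$ and $w<36$. Then $\|g'\|\le32$, and (7) gives $r'\ge E'/32$. Hence

$$r\ge r'-4\ge E'/64\ge4. \tag{11}$$

Taking $y=v$ in (9), we obtain

$$v^\top Hv\le1+\frac{w}{1-1/r}\le49. \tag{12}$$

Let $u=s-v$. We proceed in two parts.

a) *The decrease in $A$.* We have $z-x'=(r-1)v-u$. Thus

$$\|v'-v\|\le\frac{2\|u\|}{r-1},\qquad r'\ge r-1-v^\top u .$$

Since $x+u=x'-v$ and $E'\ge r'$, convexity and (7) give

$$f(x+u)\ge f(x')-g'^\top v\ge f(x')+1+w'-\frac{86\|u\|}r .$$

On the other hand, (3) and (5) give

$$f(x+u)\le f(x)-\|s\|s^\top u-v^\top Hu-\tfrac12u^\top Hu+\tfrac13\|u\|^3 .$$

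Combining these estimates with $r-r'\le1+v^\top u$, we find

$$A-A'-w'\ge(\|s\|s-v)^\top u-\tfrac13\|u\|^3+v^\top Hu+\tfrac12u^\top Hu-\frac{86\|u\|}r. \tag{13}$$

b) *The Hessian terms.* Let $\zeta=\min\{\|u\|,1\}$, and put

$$p=u+\zeta v,\qquad y=\tfrac12\zeta^2v-(1-\zeta)u=\big(\zeta-\tfrac12\zeta^2\big)v-(1-\zeta)p .$$

Expansion shows that

$$v^\top Hu+\tfrac12u^\top Hu=\tfrac12p^\top Hp-y^\top Hv. \tag{14}$$

The first expression for $y$ gives $\|y\|\le\zeta-\frac12\zeta^2$, so $\|y\|^3\le\|u\|$. The second, together with $H\succeq0$ and (12), gives

$$y^\top Hy\le2p^\top Hp+2\zeta^2v^\top Hv\le2p^\top Hp+98\|u\| .$$

Since $r\ge4$, Lemma 3.1 now yields

$$y^\top Hv\le w+\tfrac12p^\top Hp+\big(\zeta-\tfrac12\zeta^2\big)^2+\frac{99\|u\|}r. \tag{15}$$

By (13)–(15) and Lemma 3.2,

$$A+w-A'-w'\ge\frac{\|u\|^3}{2000}-\frac{185\|u\|}r .$$

The right-hand side can be negative only if $\|u\|^2\le370000/r$. It is therefore at least $-185\sqrt{370000}\,r^{-3/2}$. Inequality (10) follows from (11). □

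We can now prove the main result. It requires neither a minimizer nor a bounded level set.

**Theorem 3.4.** *There is an absolute constant $C$ such that, under Assumptions 2.1 and 2.2,*

$$\|g_N\|\le C\|g_k\|\qquad\text{for all }0\le k\le N .$$

*Proof.* Fix an absolute constant $S\ge1$ so large that $\hat E=\frac23S^3$ satisfies

$$\hat E\ge256,\qquad \hat E-S-36-30C_1\hat E^{-1/2}\ge0. \tag{16}$$

Let $N\ge1$. For $t>0$, replace $f$ by $f(t\,\cdot)/(\sigma_{N-1}t^3)$ and divide the iterates by $t$. This divides $L_H$ and every $\sigma_j$ by $\sigma_{N-1}$, and preserves ratios of gradient norms. We may thus assume that $\sigma_{N-1}=1$ and $\|s_{N-1}\|=S$. By Lemma 2.1,

$$\ell_0\le\dots\le\ell_{N-1}=1,\qquad \|g_N\|\le2S^2 .$$

Take $z=x_N$, and write $A_j,E_j,\bar w_j$ for the values at $x_j$. By (6), $E_j\ge\hat E$ for all $j<N$, and $A_{N-1}\ge\hat E-S\ge0$.

We show by backward induction that $A_k\ge0$ for all $k<N$. Let $k\le N-2$, and suppose that $A_{k+1},\dots,A_{N-1}\ge0$. Lemma 3.3 applies to the steps $j=k,\dots,N-2$. Summing, we get

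$$A_k\ge A_{N-1}+\sum_{j=k}^{N-2}\ell_j(\bar w_{j+1}-\bar w_j)-C_1\sum_{j=k}^{N-2}\ell_jE_{j+1}^{-3/2}. \tag{17}$$

The sequence $\ell_j$ is nondecreasing and $0\le\bar w_j\le36$. Summation by parts bounds the first sum from below by

$$-36\ell_k-36\sum_{j=k+1}^{N-2}(\ell_j-\ell_{j-1})\ge-36 .$$

For the second sum, (8) and (6) give $1\le\|g_{j+1}\|\le2\|s_j\|^2/\ell_j^2$. Using (6) again,

$$E_j-E_{j+1}\ge\frac{\ell_j}{3\sqrt2}\ge\frac{\ell_j}5 .$$

Hence the intervals $[E_{j+1},E_{j+1}+\ell_j/5)$ are disjoint subsets of $[\hat E,\infty)$. Every point $t$ of the $j$th interval satisfies $t\le2E_{j+1}$. Therefore

$$\sum_{j=k}^{N-2}\ell_jE_{j+1}^{-3/2}\le5\cdot2^{3/2}\int_{\hat E}^\infty t^{-3/2}\,dt\le30\hat E^{-1/2}.$$

By (16) and (17), $A_k\ge0$, which completes the induction.

It follows from (8) that $\|g_k\|\ge1$ for all $k<N$. The theorem holds with $C=2S^2$. □

Combining Theorem 3.4 with Lemma 2.2 gives the last-iterate bound.

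**Corollary 3.5.** *Let Assumptions 2.1–2.3 hold. Then*

$$\|g_k\|\le\frac{72C\sigma_0R^2}{k^2}\qquad\text{for every }k\ge2 .$$

*In particular, after $\mathcal O(\epsilon^{-1/2})$ iterations, all gradient norms are at most $\epsilon$.*

**Remark 1.** The order $k^{-2}$ cannot be improved. Let $\sigma_k\equiv\sigma$, and let $f$ be an even function on $\mathbb R$ with $f''(x)=L_H(a-|x|)_+$. For $x\ge a$, the derivative equals $\epsilon=L_Ha^2/2$ and the step has length $\sqrt{\epsilon/\sigma}$. Starting from $x_0=R=a+k\sqrt{\epsilon/\sigma}$, we obtain

$$|g_k|=\epsilon=\frac{\sigma R^2}{\big(k+\sqrt{2\sigma/L_H}\big)^2}.$$

We have not tried to optimize $C$. With stronger regularization, it can be replaced by one.

**Theorem 3.6.** *Let Assumption 2.1 hold. If $(\nabla^2f(x)+\lambda I)s=-\nabla f(x)$ and $\lambda\ge2L_H\|s\|$, then $\|\nabla f(x+s)\|\le\|\nabla f(x)\|$. In particular, under Assumption 2.2, the gradient norms are nonincreasing if $\sigma_k\ge2L_H$ for all $k$.*

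*Proof.* Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $d=\nabla f(x+s)-g$. The function

$$B(y)=f(y+s)-f(y)-\nabla f(y)^\top s$$

is nonnegative. Its gradient

$$\nabla B(y)=\int_0^1\big(\nabla^2f(y+\tau s)-\nabla^2f(y)\big)s\,d\tau$$

is Lipschitz with constant $\Lambda=2L_H\|s\|$. The classical inequality $\|\nabla B\|^2\le2\Lambda B$ for such functions (cf. Glaeser [5]) follows by evaluating $B$ at $y-\nabla B(y)/\Lambda$. Convexity gives $B(x)\le d^\top s$, so

$$\|d-Hs\|^2\le4L_H\|s\|\,d^\top s .$$

Since $g=-Hs-\lambda s$,

$$\|g+d\|^2-\|g\|^2=\|d-Hs\|^2-\|Hs\|^2-2\lambda d^\top s\le(4L_H\|s\|-2\lambda)\,d^\top s\le0.\qquad\square$$

Theorem 3.6 also covers the gradient-regularized Newton iteration of [3, 8] when $\lambda\ge\sqrt{2L_H\|g\|}$, because $\|s\|\le\|g\|/\lambda$. Exact monotonicity does not, however, extend to the whole range of Theorem 3.4.

**Proposition 3.7.** *There are a function on $\mathbb R^2$ satisfying Assumption 2.1 and a point $x_0$ for which the exact ARC step with $\sigma_0=L_H/2$ gives $\|g_1\|>\|g_0\|$.*

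*Proof.* Write $x=(t_1,t_2)$, let $\nu=(-1/2,\sqrt3/2)$, and put

$$P(x)=\tfrac{\sqrt2}6(\nu^\top x)_+^3-\tfrac16t_2^3 .$$

Then $\partial_1^2P\ge0$. Off the line $\nu^\top x=0$, the third derivative along a unit vector has the form $-\cos^3\theta$ or $\sqrt2\cos^3(\theta-\pi/6)-\cos^3\theta$. By the identity $4\cos^3\theta=3\cos\theta+\cos3\theta$, the latter is bounded in absolute value by $\frac34\sqrt{3-\sqrt6}+\frac{\sqrt3}4<1$. A symmetric trilinear form attains its norm on the diagonal, so $\nabla^2P$ is $1$-Lipschitz.

We first modify $P$ away from the origin. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\omega\in(0,1)$, let

$$F(x)=\chi\big(\omega\log(\|x\|/4)\big)P(x)+K\omega(\|x\|-2)_+^3 .$$

The cutoff's derivatives of order $j=1,2,3$ are $\mathcal O(\omega\|x\|^{-j})$ and vanish for $\|x\|\le4$. They contribute $\mathcal O(\omega\|x\|)$ to the Hessian and $\mathcal O(\omega)$ to the third derivative. The function $(\|x\|-2)_+^3$ is convex with Lipschitz Hessian, and its Hessian is at least $\frac34\|x\|I$ for $\|x\|\ge4$.

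Choose $K$ large and then $\omega$ small. Then $\partial_1^2F\ge0$ everywhere, and $\nabla^2F$ is Lipschitz with constant $L_H=1.05$. Also, $F=P$ for $\|x\|\le2$, and $\nabla^2F\succeq0$ outside a compact set.

For small $h>0$, put $\tau=h\sqrt{3/8}$ and

$$f(x)=F(x)+\tfrac12h^3t_1^2+\tau t_1t_2+\tfrac12bt_2^2+c^\top x .$$

By the properties of $F$, this function is convex when $b$ is large. Let $x_0=(0,2h/\sqrt3)$, $s=(1,0)$ and $\sigma_0=0.525$. Direct calculation gives

$$\nabla^2f(x_0)s=\Big(\frac h{\sqrt8}+h^3,\,0\Big),\qquad \nabla f(x_0+s)-g_0=\Big(\frac{h^2}{\sqrt8}+h^3,\ \tau(1-h)\Big).$$

Choose $c$ so that $g_0=-\nabla^2f(x_0)s-\sigma_0s$. Then $s$ satisfies (5) and minimizes the convex model. Finally,

$$\|g_1\|^2-\|g_0\|^2=\Big(\frac38-\frac{\sigma_0}{\sqrt2}\Big)h^2+\mathcal O(h^3),$$

which is positive for small $h$. □

## 4. The last iterate of NSC with Cauchy steps

We now drop the assumptions on the Hessian of $f$.

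**Assumption 4.1.** *The function $f$ is convex, and its gradient is Lipschitz continuous with constant $L_g$.*

**Assumption 4.2.** *For all $k$, $H_k\succeq0$, $\delta_k\le\delta_{\max}$, and $s_k$ is the Cauchy step, that is, the minimizer of the model among feasible nonnegative multiples of $-g_k$.*

The next lemma allows stepsizes far above $2/L_g$. It applies, for example, to Armijo backtracking from a fixed trial stepsize. Its proof uses iterates as comparison points, as in the last-iterate analysis of Shamir and Zhang [11].

**Lemma 4.1.** *Let Assumption 4.1 hold, and let $\eta>0$. Suppose that, for $0\le j<N$,*

$$x_{j+1}=x_j-h_jg_j,\qquad0\le h_j\le\bar h,\qquad f_j-f_{j+1}\ge\eta h_j\|g_j\|^2 .$$

*Then $\|g_N\|^2\le8\max\{1,L_g\bar h/\eta\}\,\|g_0\|^2$.*

*Proof.* Let $c=\max\{1/L_g,\bar h/\eta\}$. Append one step with $h_N=1/L_g$, and call its endpoint $z$. Put $E_j=f_j-f(z)$, so that $E_N\ge\|g_N\|^2/(2L_g)$. For $0\le i\le N$, define

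$$r_i=\|x_i-z\|,\qquad T_i=c+\sum_{j=i}^Nh_j,\qquad I_i=\frac c2E_N+\sum_{j=i}^{N-1}h_jE_j .$$

The decrease conditions imply

$$\sum_{j=i}^Nh_j^2\|g_j\|^2\le c(E_i-E_N)+2h_NE_N .$$

For any point $p$, convexity gives

$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-2h_j(f_j-f(p))+h_j^2\|g_j\|^2 .$$

Sum this over $j=i,\dots,N$, first with $p=z$ and then with $p=x_i$. We obtain

$$2I_i-cE_i\ \le\ r_i^2\ \le\ (2T_i-c)E_i-2I_i. \tag{18}$$

In particular, $2I_i\le T_iE_i$. For $i<N$, it follows that

$$I_{i+1}=I_i-h_iE_i\le I_i(1-2h_i/T_i)\le I_i\,T_{i+1}^2/T_i^2 .$$

Thus $I_i/T_i^2$ is nonincreasing. By (18), $r_0^2\le2T_0E_0-2I_0\le T_0^2E_0^2/(2I_0)$. Using $E_0\le\|g_0\|r_0$ and $T_N\le2c$, we conclude that

$$\|g_0\|^2\ge\frac{2I_0}{T_0^2}\ge\frac{2I_N}{T_N^2}\ge\frac{E_N}{4c}\ge\frac{\|g_N\|^2}{8L_gc}.\qquad\square$$

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and put $\mu_k=\min_{j\le k}\|g_j\|$. Then Algorithm 2.1 satisfies*

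$$\|g_k\|^2\le8\max\Big\{\mu_k^2,\ \frac{2L_g\delta_{\max}^\alpha}{\eta_1}\,\mu_k^{1+\beta}\Big\}.$$

*Proof.* For either model, one-dimensional minimization gives

$$\|s_j\|\le\delta_j^\alpha\|g_j\|^\beta,\qquad f_j-m_j(s_j)\ge\tfrac12\|g_j\|\|s_j\| .$$

Set $h_j=\|s_j\|/\|g_j\|$ for accepted steps and $h_j=0$ for rejected ones. Apply Lemma 4.1, starting at an index where $\mu_k$ is attained, with $\eta=\eta_1/2$ and $\bar h=\delta_{\max}^\alpha\mu_k^{\beta-1}$. □

Suppose in addition that Assumption 2.3 holds, that $\alpha+\beta=1$, and that $\nabla f$ and the matrices $H_k$ are bounded. Then [4, Corollary 3.4] gives $\mu_k=\mathcal O(1/k)$, and hence

$$\|g_k\|=\mathcal O\big(k^{-(1+\beta)/2}\big). \tag{19}$$

For ARC with Cauchy steps, this is $\mathcal O(k^{-3/4})$. For trust-region models, an overshoot on a one-sided Huber function (cf. [13]) shows that the exponent is sharp.

**Proposition 4.3.** *Let $\beta\in[0,1)$ and $\alpha=1-\beta$. For every large $N$, there is a one-dimensional trust-region run satisfying all the hypotheses of (19), with $L_g=\delta_{\max}=1$, $R=3$ and $0\le H_k\le1$, such that*

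$$|g_{N+1}|\ge\sqrt{1-\eta_2}\;N^{-(1+\beta)/2}.$$

*Proof.* Put $\epsilon=1/N$ and $G=\sqrt{2(1-\eta_2)}\,\epsilon^{(1+\beta)/2}$. For large $N$, we have $G\le\epsilon^\beta$. Define $f$ by $f(0)=0$ and

$$f'(x)=\epsilon+\max\{-4,\min\{x,0\}\},$$

and start at $x_0=1+\epsilon^\beta-G$. The minimizer is $-\epsilon$, and Assumption 2.3 holds with $R=3$.

Take $\delta_k\equiv1$, and $H_k=1$ for $k<N$. Each of these steps equals $-\epsilon$ and has $\rho_k=2$. Thus $x_N=\epsilon^\beta-G\ge0$.

Now take $H_N=0$. The step is $-\epsilon^\beta$, and $\rho_N=1-G^2/(2\epsilon^{1+\beta})=\eta_2$. So the step is accepted, and keeping $\delta_k=1$ is admissible throughout. We get $|g_{N+1}|=G-\epsilon$, which is at least $G/\sqrt2$ for large $N$. □

## 5. Conclusions

On convex functions with Lipschitz Hessian, exact ARC with $\sigma_k\ge L_H/2$ has gradient norms that are nonincreasing up to an absolute factor. When the initial level set is bounded, its last iterate therefore attains the same sharp rate $\mathcal O(k^{-2})$ as its best iterate. For Cauchy steps on convex models with a bounded stepsize parameter, the bound of [4] passes to the last iterate with exponent $(1+\beta)/2$.

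Theorem 3.4 does not cover inexact steps, or runs in which $\sigma_k$ falls below $L_H/2$. We also leave open the threshold on $\sigma_k/L_H$ for exact monotonicity. By Proposition 3.7 and Theorem 3.6, it lies between $1/2$ and $2$.
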